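# Local Certificates for Strong Quasiconvexity via the Heat Flow

Claude

*Autonomous unpublished manuscript*

We show that strong quasiconvexity in the sense of Morrey is the projection of a local condition. Let $g$ be strongly quasiconvex on $\mathbb R^{m\times n}$, with a derivative obeying the natural Lipschitz bound for growth $p\ge2$. Then $g$ extends to a function of finitely many higher derivatives which, together with a flux, satisfies a first-order differential inequality. Conversely, this inequality implies quasiconvexity. If $g$ is a polynomial and $p$ is even, the certificate can be chosen polynomial of degree at most $p$. For locally Lipschitz certificates, the number of derivatives needed is at most a power of the condition number of $g$, and a power is necessary in general when $m,n\ge3$. We deduce monotone approximations of quasiconvex envelopes and hulls.

## 1. Introduction

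Laraki and Lasserre [15] approximate the convex envelope of a rational function from below, and describe the convex hull of a compact basic semi-algebraic set by means of additional variables. Their lower bounds come with algebraic proofs, because only affine minorants are needed. In the vectorial calculus of variations, convexity is replaced by Morrey's notion. A continuous function $g$ on $\mathbb M:=\mathbb R^{m\times n}$ is *quasiconvex* if, with $Q:=(-\frac12,\frac12)^n$,

$$\int_Q g(F+\nabla\varphi)\,dx\ \ge\ g(F) \tag{1}$$

for all $F\in\mathbb M$ and all smooth $\mathbb Z^n$-periodic $\varphi:\mathbb R^n\to\mathbb R^m$. Now the minorant itself needs a certificate, and it is not clear what form this should take.

Morrey [16] expected that no condition on finitely many derivatives of $g$ is equivalent to (1). Kristensen [14], building on Šverák [19], proved this for $m\ge3$, $n\ge2$. How to verify quasiconvexity is one of the problems listed by Ball [2]. Sum of squares methods exist for polyconvexity, which is sufficient (Fantuzzi et al. [8]), and for rank-one convexity, which is necessary (Gammer [10]). The usual occupation measure relaxation has a gap for vectorial problems (Fantuzzi and Tobasco [9]).

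Another way to prove (1) is to find a quantity that decreases along the heat flow. Heat extensions were combined with Bellman functions by Nazarov and Volberg [17]. Closest to the present work, Bruno and Pasqualotto [3] obtain quasiconvexity for the Dacorogna–Marcellini energy from its monotonicity along this flow. The energy itself need not be monotone, even when it is polyconvex (Example 3.9). We prove that the method becomes *complete* for strongly quasiconvex functions once finitely many higher derivatives are allowed. We know of no earlier converse of this kind.

**Contribution.** An *entropy pair* consists of a function $V$ and a flux $J$. Both depend on a matrix $X_0$ and on tensors $X_1,\dots,X_k$, and they are subject to one linear first-order inequality $\sum_iD_iJ_i-TV\ge0$. The vector fields $D_i$ and $T$ are explicit and universal, and no test function appears.

(a) For every entropy pair, $V(\cdot,0,\dots,0)$ is quasiconvex. Conversely, every strongly quasiconvex $g$ with the natural derivative bound for some $p\ge2$ (Assumption 3.1) is **exactly** of this form. This holds for all $m,n$ and on the whole of $\mathbb M$.

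(b) If moreover $g$ is a polynomial and $p$ is even, then $V$ and $J$ can be taken polynomial of degree at most $p$. The deficit in (1) is then the integral of one nonnegative polynomial in the scaled derivatives of the heat extension.

(c) With locally Lipschitz pairs, the order $k\le C\kappa^{2p^2+1}$ suffices, where $\kappa$ is the condition number of $g$.

(d) For $m,n\ge3$, some quadratic forms require $k\ge c\,\kappa^{1/2}$. For $m\ge3$, $n\ge4$, some quasiconvex quadratic form has no entropy pair. So the order must depend on $g$, and "strongly" cannot be dropped in (a).

(e) A function $\mathbb M\to\mathbb R$ is quasiconvex if and only if it is a locally uniform limit of functions having polynomial entropy pairs. This gives monotone approximations of quasiconvex envelopes and hulls.

The main step is Proposition 3.4. It turns an inequality between scales into a differential inequality in finitely many variables. Several ingredients are known. Integration by parts is treated as polynomial algebra by Jüngel and Matthes [12]. Integrating along orbits is the classical way to build Lyapunov functions, and Tobasco, Goluskin and Doering [20] prove completeness of auxiliary functions for ordinary differential equations. We also use De Giorgi's averaging over boundary layers, a Gårding-type estimate (compare Koumatos and Spirito [13]), and the subadditivity of Dirichlet minima (Dal Maso and Modica [6]). The degeneration used for (d) follows an idea of Reznick [18].

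## 2. Notation and preliminary results

Fix $p\ge2$ and $\mu\ge0$, and let

$$W(A):=(\mu^2+|A|^2)^{p/2}.$$

Norms of matrices and tensors are Euclidean. Constants $c,C>0$ depend only on $m,n,p$, and $C_q$ may also depend on $q$. We recall from [5] that (1) can equivalently be tested with Lipschitz maps vanishing on the boundary of a cube. Also, a quadratic form is quasiconvex if and only if it is nonnegative on rank-one matrices.

### 2.1. Jets

Let $E_j:=\mathbb R^m\otimes\mathrm{Sym}^{j+1}(\mathbb R^n)$, so that $E_0=\mathbb M$, and let $\mathbb J_k:=E_0\times\dots\times E_k$. For $X_j\in E_j$, denote by:

- $X_je_i\in E_{j-1}$, the contraction of one symmetric index with the basis vector $e_i$;
- $\operatorname{tr}X_j:=\sum_iX_je_ie_i\in E_{j-2}$;
- $X_j\odot e_i\in E_{j+1}$, the symmetrization of $X_j\otimes e_i$;
- $\nu_j:=|X_j|/\sqrt{j!}$, and $N_k:=(\nu_1^2+\dots+\nu_k^2)^{1/2}$.

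For a function $U$ on $\mathbb J_k$, with partial gradients $\partial_jU\in E_j$, define functions on $\mathbb J_{k+2}$ by

$$D_iU:=\sum_{j=0}^k\partial_jU\cdot(X_{j+1}e_i),\qquad TU:=\sum_{j=0}^k\partial_jU\cdot(jX_j+\operatorname{tr}X_{j+2}).$$

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$. For a smooth map $u$ whose derivatives grow at most polynomially, put

$$X_j[u]:=\int\nabla^{j+1}u\,d\gamma,\qquad u_{x,s}(z):=s^{-1}u(x+sz).$$

Then $X_j[u_{x,s}]=s^j\nabla^{j+1}(e^{s^2\Delta/2}u)(x)$. For $U\in C^1$ the chain rule gives

$$s\,\partial_{x_i}U(X[u_{x,s}])=(D_iU)(X[u_{x,s}]),\qquad s\,\partial_sU(X[u_{x,s}])=(TU)(X[u_{x,s}]). \tag{2}$$

Through $u\mapsto X[u]$, we identify $\mathbb J_k$ with the polynomial maps of degree at most $k+1$, modulo constants. This space is preserved by $u\mapsto u_{x,s}$, and $X_j[u]=0$ on it for $j>k$. The linear map $Fz$ corresponds to $(F,0,\dots,0)$.

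The $X_j[u]$ are the Hermite coefficients of $\nabla u$. Thus $\|\nabla u-X_0\|_{L^2(\gamma)}=N_k$. If $\varphi$ corresponds to $Y\in E_j$, then

$$(-\Delta+z\cdot\nabla)\nabla\varphi=j\,\nabla\varphi,\qquad\|\nabla\varphi\|_{L^2(\gamma)}=|Y|/\sqrt{j!}. \tag{3}$$

### 2.2. Entropy pairs

**Definition 2.1.** An *entropy pair of order $k$* consists of locally Lipschitz functions $V:\mathbb J_k\to\mathbb R$ and $J:\mathbb J_k\to\mathbb R^n$ whose *dissipation*

$$H:=\sum_{i=1}^nD_iJ_i-TV$$

is nonnegative almost everywhere on $\mathbb J_{k+2}$. It is a pair *for* $g$ if $V(F,0,\dots,0)=g(F)$ for all $F$. We write $\mathbf C_k$ for the set of functions $g$ that have a pair of order $k$.

The sets $\mathbf C_k$ form an increasing sequence of convex cones.

**Proposition 2.2.** *Let $(V,J)$ be an entropy pair for $g$, and let $u(z)=Fz+\varphi(z)$ with $\varphi$ as in* (1)*. Then $s\mapsto\int_QV(X[u_{x,s}])\,dx$ is nonincreasing, and $g$ is quasiconvex. If the pair is $C^1$, then*

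$$\int_Qg(\nabla u)\,dx-g(F)=\int_0^\infty\!\!\int_QH(X[u_{x,s}])\,dx\,\frac{ds}s. \tag{4}$$

**Proof.** For a $C^1$ pair, (2) and periodicity give $s\frac d{ds}\int_QV=-\int_QH$. Uniformly in $x$, the jet $X[u_{x,s}]$ tends to $(\nabla u(x),0,\dots,0)$ as $s\to0$, and to $(F,0,\dots,0)$ as $s\to\infty$. All the claims follow in this case.

In general, mollify $V$ and $J$ on $\mathbb J_k$ at scale $\eta$. The coefficients of $D_i$ and $T$ are linear, and the gradients of $V,J$ are locally bounded. Hence the mollified functions have dissipation

$$H_\eta\ge-O(\eta)\quad\text{on each bounded subset of }\mathbb J_{k+2}. \tag{5}$$

Apply the computation above on a compact interval of values of $s$, and let $\eta\to0$. $\square$

The next pair will absorb all truncation errors.

**Lemma 2.3.** *For $k\ge1$, the function $W$ has a pair of order $k+2$ with*

$$H\ge\frac ck\,\Omega_k,\qquad \Omega_k:=(\mu+|X_0|+N_k)^{p-2}N_{k+2}^2 .$$

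**Proof.** Let $c_j:=1-j/(2k+2)$ for $j\le k+1$, and $c_{k+2}:=0$. Put

$$P:=\mu^2+\sum_{j=0}^{k+1}c_j\nu_j^2,\qquad V:=P^{p/2},\qquad J_i:=D_iV.$$

With $\mathcal L:=\sum_iD_i^2-T$, we have $\mathcal L|X_j|^2=2|X_{j+1}|^2-2j|X_j|^2$. Therefore

$$\mathcal LP=2\sum_{j=1}^{k+2}j(c_{j-1}-c_j)\nu_j^2\ \ge\ \frac{N_{k+2}^2}{k+1}.$$

Since $t\mapsto t^{p/2}$ is convex, $H=\mathcal LV\ge\frac p2P^{p/2-1}\mathcal LP$. Finally, $2P\ge\mu^2+|X_0|^2+N_k^2$. $\square$

## 3. Entropy pairs for strongly quasiconvex functions

The following is a common form of the hypotheses of partial regularity theory, which go back to Evans [7].

**Assumption 3.1.** The function $g\in C^1(\mathbb M)$ satisfies

$$|Dg(A)-Dg(B)|\le L(\mu+|A|+|B|)^{p-2}|A-B|,\qquad A,B\in\mathbb M, \tag{6}$$

and is *strongly quasiconvex*: $g-\delta W$ is quasiconvex for some $\delta\in(0,L]$. We call $\kappa:=L/\delta$ the condition number.

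The bound (6) holds for every polynomial of degree at most $p$ when $\mu=1$, and for every form of degree $p$ when $\mu=0$.

**Theorem 3.2.** *Let Assumption* 3.1 *hold.*

(a) *The function $g$ has an entropy pair. If $g$ is $C^\infty$ and $\mu>0$, the pair can be chosen $C^\infty$. If $g$ is a polynomial and $p$ is even, it can be chosen polynomial of degree at most $p$.*

(b) *$g\in\mathbf C_k$ for some $k\le C\kappa^{2p^2+1}$.*

The proof occupies §§3.1–3.5. We normalize $L=1$, so that $\delta\le1$. It suffices to construct a pair for $g+\varepsilon W$, for some $\varepsilon\le\delta$. Indeed, for a suitable $C_0=C_0(p)\ge1$, the function $g_1:=(g-\delta W/2)/C_0$ satisfies Assumption 3.1 with $L=1$ and $\delta_1=\delta/(2C_0)$. By Lemma 2.3, a pair for $g_1+\varepsilon W$ with $\varepsilon\le\delta_1$ yields one for $g_1+\delta_1W=g/C_0$.

### 3.1. Averages

Let $U_0,U_1,\dots$ be independent and uniformly distributed on $Q$, and let $\rho$ be the density of $\sum_{j\ge0}2^{-j}U_j$. This classical kernel is even and vanishes outside $2Q$. It is $C^\infty$, since its Fourier transform decays faster than any power. Put $\rho_t:=t^{-n}\rho(\cdot/t)$ and $u^t:=u*\rho_t$.

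Call a number *dyadic* if it is an integer power of $2$. For dyadic $t<t'$ we have $\rho_{t'}=\rho_t*\omega_{t,t'}$, where $\omega_{t,t'}$ is the law of $\sum_{2^{-j}t'>t}2^{-j}t'U_j$. This measure is even and carried by $2t'Q$. Its density is at most $(t')^{-n}$, and at least $(2t')^{-n}$ on $t'Q$. For the lower bound, note that the terms with $j\ge1$ sum to a vector in $t'Q$ with independent symmetric coordinates.

Let $0<r\le1$, $t\in[r,4]$ and $y\in10Q$. For every $w\in L^2(\gamma)$, every $\varphi$ as in (3) with $j\ge1$, and every integer $q\ge0$,

$$|w*\rho_t(y)|\le Cr^{-n}\|w\|_{L^2(\gamma)},\qquad|\nabla\varphi^t(y)|\le C_q\,r^{-n-2q}j^{-q}\,\frac{|Y|}{\sqrt{j!}}. \tag{7}$$

Indeed, the convolution is the $L^2(\gamma)$ product with $\rho_t(y-\cdot)$ divided by the Gaussian density. This quotient is supported in a fixed cube, and its derivatives of order at most $2q$ are bounded by $C_qr^{-n-2q}$. For the second estimate, move the symmetric operator in (3) onto it $q$ times.

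### 3.2. From an inequality between scales to an entropy pair

Write $\|w\|_t:=\sup_{2Q}|w*\rho_t|$.

**Definition 3.3.** Let $f\in\{g,W\}$, $t\in(0,4]$ and $M\ge1$. A real function $\Psi$ on polynomial maps modulo constants has *type* $(f,t,M)$ if $\Psi(Fz)=f(F)$ for all $F$, and there is a linear map $\lambda$ with values in $\mathbb M$ such that $|\lambda(\varphi)|\le\|\nabla\varphi\|_t$ and

$$|\Psi(u+\varphi)-\Psi(u)-Df(F)\cdot\lambda(\varphi)|\le M(\mu+|F|+R)^{p-2}R\,\|\nabla\varphi\|_t \tag{8}$$

for all $F,u,\varphi$. Here $R:=\|\nabla u-F\|_t+\|\nabla\varphi\|_t$.

For example, $\Psi(u)=f(\nabla u^t(0))$ has type $(f,t,C)$, by (6) and the analogous bound for $W$.

For $a\in(0,\frac12]$ and a probability measure $\pi$ on $8Q$, define the *gain*

$$\mathcal G(\Psi,a,\pi)(u):=\int\Psi(u_{x,a})\,\pi(dx)-\Psi(u).$$

**Proposition 3.4.** *Let $0<r\le1$. Let finitely many $\Psi_l$ have types $(f_l,t_l,M)$, and let $b_l>0$ and $a_lt_l\ge r$. Assume that*

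$$\sum_lb_l\,\mathcal G(\Psi_l,a_l,\pi_l)(u)\ge0\quad\text{for every polynomial map }u. \tag{9}$$

*Put $S:=\sum_lb_l\log(1/a_l)$. Then for all integers $k\ge2$ and $q\ge0$,*

$$\sum_lb_l\log(1/a_l)f_l+\varepsilon_kW\in\mathbf C_{k+2},\qquad\varepsilon_k:=C_qMS\,r^{-np-2q}k^{2-q}.$$

**Proof.** *Step 1: integration along orbits.* For $u\in\mathbb J_k$, define

$$V^0(u):=\sum_lb_l\int_{a_l}^1\Psi_l(u_{0,s})\frac{ds}s,\qquad J^0(u):=\sum_lb_l\int\!\!\int_0^1x\,\Psi_l(u_{\tau x,a_l})\,d\tau\,\pi_l(dx). \tag{10}$$

These functions are locally Lipschitz by (8), and $V^0(Fz)=\sum_lb_l\log(1/a_l)f_l(F)$. Let $H^0$ be their dissipation.

Suppose first that $X_{k+1}=X_{k+2}=0$. By (2), $T$ and $D_i$ are then the derivatives along dilations and translations of $u$. Since $(u_{x,s})_{x',s'}=u_{x+sx',ss'}$, we get, almost everywhere on $\mathbb J_k$,

$$TV^0=\sum_lb_l\big(\Psi_l(u)-\Psi_l(u_{0,a_l})\big).$$

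For each fixed $x$ we likewise get

$$\sum_ix_iD_i\int_0^1\Psi_l(u_{\tau x,a_l})\,d\tau=\Psi_l(u_{x,a_l})-\Psi_l(u_{0,a_l}).$$

Weak derivatives commute with integration in $x$. So $H^0(u,0,0)$ is the left side of (9) for almost every $u$. Consequently, almost everywhere on $\mathbb J_{k+2}$,

$$H^0\ge\sum_i\partial_kJ_i^0\cdot(X_{k+1}e_i)-\partial_{k-1}V^0\cdot\operatorname{tr}X_{k+1}-\partial_kV^0\cdot\operatorname{tr}X_{k+2}. \tag{11}$$

*Step 2: the top derivatives.* Let $U$ be $V^0$ or one of the $J^0_i$. Let $j\in\{k-1,k\}$, and let $\varphi$ correspond to $Y\in E_j$. Every term $\Psi_l(u_{x,s})$ in (10) has $x\in8Q$, $s\le1$ and $st_l\in[r,4]$. So (7) gives

$$\|\nabla u_{x,s}-X_0\|_{t_l}\le Cr^{-n}N_k,\qquad\|\nabla\varphi_{x,s}\|_{t_l}\le C_qr^{-n-2q}k^{-q}\frac{|Y|}{\sqrt{j!}}.$$

Apply (8) with $F=X_0$ to small multiples of $\varphi_{x,s}$, and integrate. The weights in (10) have total variation at most $CS$, because $a_l\le\frac12$. With $\eta:=C_qMSr^{-np-2q}k^{-q}$ we obtain, wherever $U$ is differentiable,

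$$\Big|\partial_jU\cdot Y-\sum_lDf_l(X_0)\cdot\lambda_l^{U,j}(Y)\Big|\le\eta\,(\mu+|X_0|+N_k)^{p-2}N_k\frac{|Y|}{\sqrt{j!}}.$$

The maps $\lambda_l^{U,j}$ are linear and independent of $u$, and $\sum_l|\lambda_l^{U,j}(Y)|\le\eta|Y|/\sqrt{j!}$.

Each direction $Y$ occurring in (11) satisfies $|Y|/\sqrt{j!}\le Ck(\nu_{k+1}+\nu_{k+2})$. Therefore

$$H^0\ge\sum_lDf_l(X_0)\cdot\Lambda_l(X_{k+1},X_{k+2})-C\eta k\,\Omega_k, \tag{12}$$

where the $\Lambda_l$ are linear and $\sum_l|\Lambda_l|\le C\eta k(\nu_{k+1}+\nu_{k+2})$.

*Step 3: removal of the linear term.* Put

$$J_i^1:=-\sum_lDf_l(X_0)\cdot\Lambda_l(X_k\odot e_i,\,X_{k+1}\odot e_i).$$

We have $\sum_iD_i(X_j\odot e_i)=X_{j+1}$. Hence the terms of $\sum_iD_iJ^1_i$ in which $\Lambda_l$ is differentiated cancel the sum in (12). In the other terms $Df_l(X_0)$ is differentiated. By (6), they are bounded by

$$C(\mu+|X_0|)^{p-2}\nu_1\cdot\eta k(\nu_k+\nu_{k+1})\le C\eta k\,\Omega_k.$$

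Thus $(V^0,J^0+J^1)$ has dissipation at least $-C\eta k\,\Omega_k$. Adding $C\eta k^2$ times the pair of Lemma 2.3 completes the proof. $\square$

### 3.3. Energy estimates

For $F\in\mathbb M$, put

$$e(A):=(\mu+|F|)^{p-2}|A|^2+|A|^p,\qquad G(A):=g(F+A)-g(F)-Dg(F)\cdot A.$$

The function $e$ is convex and increasing in $|A|$, and $e(2A)\le2^pe(A)$. We also apply it to vectors and numbers. By (6), $|A|\,|DG(A)|\le Ce(A)$ and $|G|\le Ce$. Young's inequality then gives

$$|G(A+B)-G(A)|\le\theta e(A)+C\theta^{1-p}e(B),\qquad0<\theta\le1. \tag{13}$$

Integrating $D^2W(B)\ge p(\mu^2+|B|^2)^{(p-2)/2}\,\mathrm{Id}$ along a segment gives the standard bound

$$W(F+A)-W(F)-DW(F)\cdot A\ge c\,e(A). \tag{14}$$

Let $Q'$ be a translate of $Q$, and let $\psi\in W_0^{1,\infty}(Q';\mathbb R^m)$. Strong quasiconvexity and (14) give $\int_{Q'}G(\nabla\psi)\ge c\delta\int_{Q'}e(\nabla\psi)$. Use (13) with $\theta$ a small multiple of $\delta$. For every bounded field $A$ we get

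$$\int_{Q'}G(A+\nabla\psi)\ge c\delta\int_{Q'}e(\nabla\psi)-C\delta^{1-p}\int_{Q'}e(A). \tag{15}$$

For $0<h\le\frac14$, define a cutoff on $Q+y$ by

$$\chi_y(z):=\max\{0,\,1-h^{-1}\operatorname{dist}(z,\partial(Q+y))\}.$$

**Lemma 3.5.** *Let $v$ be smooth, let $\sigma$ be an even probability measure on $[-h,h]^n$, and let $x\in[-h,h]^n$. Put $\varphi_x:=v*\sigma-v(\cdot+x)+Fx$. Then*

$$\int_Q\int_{Q+y}e\big(\nabla(\chi_y\varphi_x)\big)\,dz\,dy\le Ch\int_{4Q}e(\nabla v-F).$$

**Proof.** With $\bar v(z):=v(z)-Fz$, we have $\varphi_x=\int(\bar v(\cdot+x')-\bar v(\cdot+x))\,\sigma(dx')$. Write each difference as an integral along a segment. Jensen's inequality gives

$$\int_{2Q}\big(e(\varphi_x/h)+e(\nabla\varphi_x)\big)\le C\int_{4Q}e(\nabla\bar v).$$

Now $|\nabla(\chi_y\varphi_x)|\le|\nabla\varphi_x|+|\varphi_x|/h$, and this gradient vanishes outside the boundary layer of width $h$. A given point $z$ lies in that layer only for a set of $y$ of measure at most $2nh$. $\square$

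In the inequalities between scales below, $u$ is a polynomial map and $F:=\nabla u^4(0)$. For dyadic $t\le1$, put

$$\mathcal E_t:=\int_{4Q}e(\nabla u^t-F),\qquad\mathcal B_t:=\int W(\nabla u^t)\,d\omega_{t,4}-W(F).$$

The matrix $F$ is the mean of $\nabla u^t$ under $\omega_{t,4}$. So (14) gives the first part of

$$\mathcal E_t\le C\mathcal B_t,\qquad\mathcal B_t=\mathcal G(\Theta,t/4,\omega_{t,4})(u),\quad\text{where }\Theta(u):=W(\nabla u^4(0)). \tag{16}$$

The second part follows from $\nabla(u_{x,a})^t(0)=\nabla u^{at}(x)$.

### 3.4. Proof of Theorem 3.2(a)

Let $r<h\le\frac14$ be dyadic, and take $\Psi(u):=g(\nabla u^1(0))$. The affine part of $g$ cancels in the gain, so

$$\mathcal G(\Psi,r,\omega_{r,1})(u)=\int\!\!\int_{Q+y}G(\nabla u^r-F)\,dz\;\omega_{r,1/2}(dy)-G(\nabla u^1(0)-F).$$

Since $\nabla u^1(0)=\int\nabla u^h\,d\omega_{h,1}$, Jensen's inequality gives $G(\nabla u^1(0)-F)\le C\mathcal E_h$.

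Let $\varphi:=u^h-u^r$. On $Q+y$, write $\nabla u^r-F=A+\nabla\psi$ with

$$A:=\nabla u^h-F-\nabla(\chi_y\varphi),\qquad\psi:=(\chi_y-1)\varphi.$$

Apply (15), and then Lemma 3.5 with $v=u^r$, $\sigma=\omega_{r,h}$ and $x=0$. The measure $\omega_{r,1/2}$ is carried by $Q$ and has density at most $2^n$. So the gain is at least $-C\delta^{1-p}(\mathcal E_h+h\mathcal E_r)$. By (16),

$$\mathcal G(\Psi,r,\omega_{r,1})(u)+C\delta^{1-p}(\mathcal B_h+h\mathcal B_r)\ge0.$$

This has the form (9). Apply Proposition 3.4 with $q=3$, and divide by $\log(1/r)$. We obtain a pair for $g+\varepsilon W$, where

$$\varepsilon=\frac{C\delta^{1-p}\big(\log(4/h)+h\log(4/r)\big)+\varepsilon_k}{\log(1/r)}.$$

Choose $h$ small, then $r$ small, then $k$ large. This gives $\varepsilon\le\delta$.

The functionals $\Psi$ and $\Theta$ are $g$ and $W$ composed with linear maps. So the functions (10), the flux $J^1$ and the pair of Lemma 2.3 are $C^\infty$ when $g$ is $C^\infty$ and $\mu>0$. If $g$ is a polynomial, then $\deg g\le p$ by (6). For even $p$, all these functions are then polynomials of degree at most $p$. $\square$

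### 3.5. Proof of Theorem 3.2(b)

In the preceding proof $r$ is exponentially small. To avoid this, we replace the energy by its minimum under Dirichlet conditions. For a cube $Q'$, let

$$I(v;Q'):=\inf\Big\{\frac1{|Q'|}\int_{Q'}g(\nabla v+\nabla\psi):\ \psi\in W_0^{1,\infty}(Q';\mathbb R^m)\Big\}.$$

**Lemma 3.6.** *Let $Q'$ be a translate of $Q$, let $v,\varphi$ be Lipschitz on $Q'$, and let $F\in\mathbb M$ be arbitrary. Put*

$$d:=I(v+\varphi;Q')-I(v;Q')-Dg(F)\cdot\int_{Q'}\nabla\varphi,\qquad R:=\|\nabla v-F\|_\infty+\|\nabla\varphi\|_\infty.$$

*Then, for $0<\theta\le1$,*

$$d\le C\theta\delta^{-p}\int_{Q'}e(\nabla v-F)+C\theta^{1-p}\int_{Q'}e(\nabla\varphi), \tag{17}$$

$$|d|\le C\delta^{-p}(\mu+|F|+R)^{p-2}R\,\|\nabla\varphi\|_\infty. \tag{18}$$

**Proof.** Let $A:=\nabla v-F$. Then

$$d=\inf_\psi\int G(A+\nabla\varphi+\nabla\psi)-\inf_\psi\int G(A+\nabla\psi),$$

and both infima are finite by (15). In the second one we may restrict to those $\psi$ with $\int G(A+\nabla\psi)\le\int G(A)$. By (15), they satisfy

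$$\int e(A+\nabla\psi)\le C\delta^{-p}\int e(A).$$

Use the same $\psi$ in the first infimum. Then (13) gives (17).

For (18) we may assume $R>0$. Since $e(t)/t$ increases, $|DG(B)|\le C(e(B)+e(R))/R$ for all $B$. Integrating along the segment from $A+\nabla\psi$ to $A+\nabla\psi+\nabla\varphi$ gives $d\le C\delta^{-p}\|\nabla\varphi\|_\infty\,e(R)/R$. Exchanging $v$ and $v+\varphi$ gives the same bound for $-d$. $\square$

Let $h\le\frac14$ be dyadic, let $r:=h/2$, and define

$$\Psi(u):=\int_QI(u^h;Q+y)\,dy.$$

Quasiconvexity gives $\Psi(Fz)=g(F)$ for every matrix $F$. By (18), $\Psi$ has type $(g,h,C\delta^{-p})$.

Now take $F=\nabla u^4(0)$ again. Let $v:=u^r$ and $\sigma:=\omega_{r,h}$, and let $\varphi_x$ be as in Lemma 3.5. On $\partial(Q+y)$, the maps $u^h$ and $v(\cdot+x)+\chi_y\varphi_x$ differ by a constant. So they have the same value of $I$.

Apply (17) to $v(\cdot+x)$ and $\chi_y\varphi_x$, and integrate over $y\in Q$ and against $\sigma(dx)$. The linear term disappears, because $\int_{Q+y}\nabla(\chi_y\varphi_x)=\int_{Q+y}\nabla\varphi_x$ and $\int\varphi_x\,\sigma(dx)=0$. With $\theta:=\delta h^{1/p}$, Lemma 3.5 yields

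$$\Psi(u)\le\int\!\!\int_QI(v;Q+x+y)\,dy\,\sigma(dx)+C\delta^{1-p}h^{1/p}\mathcal E_r.$$

Competitors on the $2^n$ half-size subcubes of a cube can be glued together. So $I(v;Q')$ is at most the average of $I(v;\cdot)$ over these subcubes. Moreover,

$$\Psi(u_{x,1/2})=\int_QI\big(v;\,x+\tfrac12y+\tfrac12Q\big)\,dy.$$

Subdividing both the cube and the range of $y$, we find

$$\int_QI(v;Q+x+y)\,dy\le4^{-n}\sum_{a,b\in\{\pm1/4\}^n}\Psi(u_{x+a+b,\,1/2}).$$

Let $\pi$ be the law of $x+a+b$, where $x\sim\sigma$ and $a,b$ are uniform, all three being independent. By (16),

$$\mathcal G(\Psi,\tfrac12,\pi)(u)+\beta\,\mathcal B_r\ge0,\qquad\beta:=C\delta^{1-p}h^{1/p}.$$

Proposition 3.4 now gives

$$(\log2)\,g+\big(\beta\log(4/r)+\varepsilon_k\big)W\in\mathbf C_{k+2}.$$

Let $r$ be the largest dyadic number not exceeding $c_1\delta^{p^2+1/4}$. For a small constant $c_1$, we have $\beta\log(4/r)\le\delta/4$ for all $\delta\in(0,1]$. Then $S\le1$, and

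$$\varepsilon_k\le C_q\,\delta^{-p}r^{-np-4}(r^2k)^{2-q}.$$

Take $k:=\lceil C_1\delta^{-2p^2-1}\rceil$, so that $r^2k\ge\frac14c_1^2C_1\delta^{-1/2}$. Fix $q$ with $(q-2)/2\ge1+p+(np+4)(p^2+\frac14)$, and then take $C_1$ large. We get $\varepsilon_k\le\delta/4$. Hence $g+\varepsilon W\in\mathbf C_{k+2}$ with $\varepsilon\le\delta/(2\log2)\le\delta$. $\square$

### 3.6. The characterization

**Corollary 3.7.** *Let $g\in C^1(\mathbb M)$ satisfy* (6)*. Then $g$ is strongly quasiconvex if and only if $g-\delta W\in\mathbf C_k$ for some $\delta>0$ and some $k$.*

**Proof.** If $g-2\delta W$ is quasiconvex, apply Theorem 3.2 to $g-\delta W$. The converse is Proposition 2.2. $\square$

**Corollary 3.8.** *Let $p$ be even, and let $g$ be a polynomial satisfying Assumption* 3.1*. There are polynomials $V,J_1,\dots,J_n$ of degree at most $p$ on some $\mathbb J_k$, and finitely many rational functions $R_l$ on $\mathbb J_{k+2}$, such that*

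$$V(F,0,\dots,0)=g(F),\qquad\sum_iD_iJ_i-TV=\sum_lR_l^2.$$

*These two algebraic identities imply* (4)*, and hence the quasiconvexity of $g$.*

**Proof.** The dissipation of the polynomial pair in Theorem 3.2(a) is a nonnegative polynomial. By Artin's theorem [1], every nonnegative real polynomial is a sum of squares of rational functions. $\square$

**Example 3.9.** The higher derivatives in $V$ are needed. Let $m=n=2$ and $g(A)=(\det A)^2+\delta|A|^4$. This function is polyconvex and satisfies Assumption 3.1 with $p=4$, $\mu=0$. Take $u=(w,w^2)$ with $w=\cos x_1+\cos x_2$. Then

$$\det\nabla(e^{t\Delta/2}u)=2e^{-t/2}(e^{-t}-e^{-2t})\sin x_1\sin x_2\,(\cos x_1-\cos x_2).$$

The mean energy is $O(\delta)$ at $t=0$, and is bounded below by a positive constant independent of $\delta$ at $t=1$. For small $\delta$, Proposition 2.2 (after rescaling the period) shows that $V=g(X_0)$ belongs to no entropy pair. Theorem 3.2 restores monotonicity by adding a polynomial of degree at most four.

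## 4. Lower bounds on the order

Here $p=2$. The lower bounds apply to all locally Lipschitz pairs, with no growth condition.

**Lemma 4.1.** *Let $g\in\mathbf C_k$ be a quadratic form. There is a real matrix polynomial $P$ of degree at most $k+3$ such that $g(a\otimes\xi)=|P(\xi)a|^2$ for all $a\in\mathbb R^m$ and all $\xi$ in the unit sphere $S^{n-1}$.*

**Proof.** The functions $|P(\xi)a|^2$ with $\deg P\le k+3$ form a convex cone $\Sigma$ in a finite-dimensional space of functions on $S^{m-1}\times S^{n-1}$. The cone is closed, because in an $L^2$-orthonormal basis the trace of a Gram matrix is the integral of the function it represents. If the lemma fails, there is a linear functional $\ell$ with $\ell\ge0$ on $\Sigma$ and $\ell(g(a\otimes\xi))<0$.

Let $Z_j:=\mathrm i^j\,a\otimes\xi^{\otimes(j+1)}$ for $j\le k+2$, where $\mathrm i=\sqrt{-1}$. On real linear forms $\alpha,\alpha'$ on $\mathbb J_{k+2}$, consider the symmetric bilinear form

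$$\ell\big(\operatorname{Re}\alpha(Z)\overline{\alpha'(Z)}\big).$$

It is positive semidefinite. So it is the covariance of a random vector $Y\in\mathbb J_{k+2}$ which is a linear image of a vector $\zeta$ uniformly distributed on a sphere. This vector has three properties.

- Since $Z_0=a\otimes\xi$, we have $\mathbb Eg(Y_0)<0$.
- Since $\operatorname{tr}Z_{j+2}=-Z_j$, we have $\operatorname{tr}Y_{j+2}=-Y_j$ almost surely, for $j\le k$.
- Since $Z_{j+1}e_i=\mathrm i\,\xi_iZ_j$, the cross-covariance of $(Y_j)_{j\le k}$ and $(Y_{j+1}e_i)_{j\le k}$ is antisymmetric.

Put $Y_j(s):=s^je^{-s^2/2}Y_j$, and let $U$ be smooth on $\mathbb J_k$. The second property gives $s\frac d{ds}U(Y(s))=(TU)(Y(s))$.

The third property also holds for $Y(s)$. By the divergence theorem in the variable $\zeta$, the number $\mathbb E(D_iU)(Y(s))$ is the scalar product of this cross-covariance with an average of the Hessian of $U$. Hence it is zero.

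Apply these facts to a mollified pair for $g$, and use (5). In the limit, $\mathbb EV(Y(s))$ is nonincreasing in $s$. Its limits at $0$ and $\infty$ are $\mathbb Eg(Y_0)<0$ and $g(0)=0$, a contradiction. $\square$

**Theorem 4.2.** (a) *Let $m,n\ge3$. For every $k$ there is a quadratic form outside $\mathbf C_k$ that satisfies Assumption* 3.1 *with $\kappa\le C(k+1)^2$.*

(b) *Let $m\ge3$ and $n\ge4$. There is a quasiconvex quadratic form that belongs to no $\mathbf C_k$.*

**Proof.** By Choi [4], there is a nonnegative biquadratic form $b(a;\xi)$ on $\mathbb R^3\times\mathbb R^3$ which is not a sum of squares of bilinear forms. Choose a quadratic form $g_0$ of the upper left $3\times3$ block with $g_0(a\otimes\xi)=b(a;\xi)$. It is quasiconvex. Below we take $a\in\mathbb R^3\subset\mathbb R^m$.

(a) Let $d:=k+3$, $\epsilon\in(0,\frac12]$ and $t:=\epsilon/d$. Define

$$g(A):=g_0\big(A\operatorname{diag}(t,1,\dots,1)\big)+\epsilon t^2|A|^2.$$

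Then $\kappa\le C\epsilon^{-3}d^2$. Suppose that $g\in\mathbf C_k$, and take $P$ from Lemma 4.1.

For a unit vector $v\in\mathbb R^2$, let $\xi(\theta):=(\cos\theta,v\sin\theta,0,\dots,0)$. Then $|P(\xi(\theta))|\le C(t+|\theta|)$. Write

$$P(\xi(\theta))=P(e_1)+(e^{\mathrm i\theta}-1)R(\theta),$$

where $R$ is a matrix trigonometric polynomial of degree at most $d$. We have $|R|\le C$ for $t\le|\theta|\le\pi$. Bernstein's inequality $\sup|R'|\le d\sup|R|$ gives $\sup|R|\le C+td\sup|R|$, and so $\sup|R|\le2C$. A second application gives

$$P(\xi(\theta))=P(e_1)+\theta\,DP(e_1)(0,v,0,\dots,0)+O(d\theta^2).$$

For $y\in\mathbb R^2$ with $|y|\le1$, choose $\theta v=ty$. Then $t^{-1}P(\xi(\theta))=P_1(y)+O(\epsilon)$, with $P_1$ affine. On the other hand, $t^{-2}g(a\otimes\xi(\theta))=b(a;1,y)+O(\epsilon)$ for $|a|\le1$. Hence

$$\sup_{|a|,|y|\le1}\Big|\,|P_1(y)a|^2-b(a;1,y)\Big|\le C\epsilon.$$

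This supremum is a norm on biquadratic forms, and the sums of squares of bilinear forms are a closed cone not containing $b$. For a small $\epsilon$ independent of $k$, we have a contradiction.

(b) Suppose that $g_0\in\mathbf C_k$, and take $P$ from Lemma 4.1. Then $P(e_4)=0$. For $y\in\mathbb R^3$, evaluate at $\xi=(ty,\sqrt{1-t^2|y|^2},0,\dots,0)$, divide by $t^2$ and let $t\to0$. We get $b(a;y)=|DP(e_4)(y,0,\dots,0)\,a|^2$, which is impossible. $\square$

**Remark 4.3.** For $p=2$ and $m,n\ge3$, the worst-case order for large $\kappa$ thus lies between $c\kappa^{1/2}$ and $C\kappa^9$. We do not determine the exact exponent. The upper bound is proved for locally Lipschitz pairs, and not for the polynomial pairs of Corollary 3.8.

## 5. Quasiconvex envelopes and quasiconvex hulls

We now drop all growth and smoothness assumptions. We use the theorem of Heinz [11]: every quasiconvex function $\mathbb M\to\mathbb R$ is a locally uniform limit of quasiconvex polynomials. Let $\mathbf P_k$ be the finite-dimensional convex cone of functions having a polynomial entropy pair of order and degree at most $k$.

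**Corollary 5.1.** *A function $g:\mathbb M\to\mathbb R$ is quasiconvex if and only if it is a locally uniform limit of elements of $\bigcup_k\mathbf P_k$.*

**Proof.** Inequality (1) passes to locally uniform limits, so such limits are quasiconvex by Proposition 2.2. For the converse, by [11] we may assume that $g$ is a polynomial. Take $\mu=1$ and an even $p\ge\max\{2,\deg g\}$. By Theorem 3.2(a), $g+\delta W\in\bigcup_k\mathbf P_k$ for every $\delta>0$. $\square$

Let $\mathbf D\subset\mathbb M$ be compact and nonempty, and let $f\in C(\mathbf D)$. With $g$ ranging over the quasiconvex functions $\mathbb M\to\mathbb R$, the quasiconvex envelope and the quasiconvex hull are

$$\widehat f(F):=\sup\{g(F):\ g\le f\text{ on }\mathbf D\},\qquad\mathbf K:=\{F:\ g(F)\le\max_{\mathbf D}g\ \text{ for all }g\}.$$

For $m=1$ these are the convex envelope and convex hull of [15]. Define $f_k$ and $\mathbf K_k$ by the same formulas, with $g$ ranging over $\mathbf P_k$.

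**Corollary 5.2.** (a) *$f_k\uparrow\widehat f$ on $\mathbb M$. The convergence is uniform on every compact set on which $\widehat f$ is finite and continuous.*

(b) *$\mathbf K_k\downarrow\mathbf K$. Thus $F\notin\mathbf K$ if and only if some polynomial entropy pair satisfies $V(F,0,\dots,0)>\max_{\mathbf D}V(\cdot,0,\dots,0)$.*

**Proof.** Proposition 2.2 gives $f_k\le\widehat f$ and $\mathbf K_k\supset\mathbf K$. Fix $F$, a quasiconvex $g$ and $\epsilon>0$. By Corollary 5.1, some $g'\in\bigcup_k\mathbf P_k$ is within $\epsilon$ of $g$ on $\mathbf D\cup\{F\}$.

If $g\le f$ on $\mathbf D$, then $g'-\epsilon$ is admissible for $f_k$ when $k$ is large, so $f_k(F)\ge g(F)-2\epsilon$. This proves pointwise convergence. Each $f_k$ is lower semicontinuous, so Dini's theorem gives the uniform convergence in (a).

If $F\notin\mathbf K$, choose $g$ and $\epsilon$ with $g(F)>\max_{\mathbf D}g+2\epsilon$. Then $g'(F)>\max_{\mathbf D}g'$, which proves (b). $\square$
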